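# One Core-Set for All Clustering Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-optimal centers for $k$-center or $k$-median clustering can be found in the flat spanned by a few input points, but the choice of these points depends on the objective. We ask how many points are needed if they must be chosen before the objective is known. For fixed $k$ and fixed small $\varepsilon$, we determine the answer up to a constant factor, with no restriction on the dimension.

To obtain a $(1+\varepsilon)$-approximation for every $\ell_q$ norm of the $n$ distances, $\Theta(\log\log n)$ points are necessary and sufficient when $k=1$, and $\Theta(\sqrt{\log n})$ when $k\ge2$. For all symmetric norms the answer is $\Theta(\log n)$. We also determine the length of the shortest list of clusterings that contains a $(1+\varepsilon)$-approximation for every objective. In the three cases it is $\Theta(\log\log n)$, $\Theta(\sqrt{\log n})$ and $\Theta(\log^k n)$.

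## 1 Introduction

Let $P$ be a set of $n$ points in $\mathbb R^d$. A choice of $k$ centers determines the vector of distances from the points to their nearest centers. The $k$-median problem minimizes its $\ell_1$ norm, and the $k$-center problem its $\ell_\infty$ norm. Bădoiu, Har-Peled and Indyk [BHI02] showed that for either problem a subset of $P$, of size independent of $n$ and $d$, spans near-optimal centers. They use farthest points for one problem and random samples for the other.

Many objectives lie between these two, including $k$-means and the sum of the $\ell$ largest distances. We ask for a single such *core-set* that serves a whole family of objectives. A related object is a *portfolio* [GMS23], which is a list of solutions containing a near-optimal one for each objective. For fixed $k$ and fixed $\varepsilon\le1/10$, we prove that the worst-case sizes are as follows.

| Objectives | Core-set | Portfolio |
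|---|---|---|
| All $\ell_q$ norms, $k=1$ | $\Theta(\log\log n)$ | $\Theta(\log\log n)$ |
| All $\ell_q$ norms, $k\ge2$ | $\Theta(\sqrt{\log n})$ | $\Theta(\sqrt{\log n})$ |
| All symmetric norms, $k\ge 1$ | $\Theta(\log n)$ | $\Theta(\log^k n)$ |

- In Section 3, we prove the upper bounds for $\ell_q$ norms, $1\le q\le\infty$, with polynomial dependence on $k$ and $1/\varepsilon$. The best earlier portfolio bound we know is $O(\varepsilon^{-1}\log n)$, obtained by discretizing the exponent [GGKT08, GMS23]. Our main step is to approximate the optimum by a ratio of two log-convex functions of $1/q$.

- In Section 4, we find $O_{k,\varepsilon}(\log n)$ candidate centers such that *every* solution is matched, within $1+\varepsilon$ and in all symmetric norms at once, by $k$ of the candidates. The general portfolio bound for symmetric norms is $n^{O(1/\varepsilon)}$ [CS19, GMS25]. Earlier simultaneous guarantees for clustering open $O_\varepsilon(k\log n)$ centers together [KK06, GMS25], whereas we open only $k$.

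- In Section 5, we prove the matching lower bounds. They apply to arbitrary flats, whether or not these are spanned by input points. We also show that for symmetric norms the dependence on $1/\varepsilon$ must be exponential, even when $k=1$.

Weighted summaries that preserve the cost of every solution under several objectives have been studied before. Those of [BLL18] have size exponential in the largest exponent $q$. Those of [BJKW19], for ordered weighted objectives, have size $O_{\varepsilon,d}(k^2\log^2n)$, exponential in $d$. That notion differs from ours. For example, the logarithmic lower bound of [BJKW19] holds on a line, where two points span every center.

Section 6 lists what remains open.

## 2 Core-sets and portfolios

In this section, we fix notation and show how candidate centers give a core-set. Throughout, $0<\varepsilon\le1$ and $n\ge16$. Points of $P$ may be repeated. For the upper bounds we assume that more than $k$ points are distinct, since otherwise one solution has cost zero.

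**Definition 2.1** A *solution* is a nonempty set $C\subset\mathbb R^d$ of at most $k$ centers. Its distance vector is $v_C=(\operatorname{dist}(p,C))_{p\in P}$, and its cost under a norm is $\|v_C\|$. Let $\mathcal N$ be a family of norms on $\mathbb R^n$.

A list of solutions is an *$\varepsilon$-portfolio* if it contains a $(1+\varepsilon)$-approximate solution for each norm in $\mathcal N$. A flat *serves* $\mathcal N$ if the solutions contained in it form an $\varepsilon$-portfolio. A subset of $P$ is an *$\varepsilon$-core-set* if its affine span serves $\mathcal N$.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For $v\ge0$, let $\operatorname{top}_\ell(v)$ be the sum of its $\ell$ largest entries. We use Fan's dominance theorem [Fan51]: if $u,v\ge0$ and $\operatorname{top}_\ell(u)\le\alpha\operatorname{top}_\ell(v)$ for all $\ell$, then $\|u\|\le\alpha\|v\|$ for every symmetric norm.

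Euclidean length is written $|x|$. The next lemma is the projection argument of [BHI02], in the sharper form used in [SV12].

**Lemma 2.2** *For every $x\in\mathbb R^d$, some $O(\varepsilon^{-1}\log(2/\varepsilon))$ points of $P$ span a flat containing a point $y$ with $|p-y|\le(1+\varepsilon)|p-x|$ for all $p\in P$.*

*Proof:* Start with the point of $P$ nearest to $x$, at distance $\Delta$. Let $y$ be the projection of $x$ on the current flat. If some $p$ violates the inequality, add it. Computing the area of the triangle $xyp$ in two ways shows that the distance from $x$ to the line $yp$ is at most
$$|x-y|\,|x-p|/|p-y|\le |x-y|/(1+\varepsilon).$$
So each step divides the distance to the flat by at least $1+\varepsilon$. A violation requires $|x-y|>\varepsilon\Delta$, which bounds the number of steps. ∎

Thus a portfolio that uses $m$ distinct centers gives, after rescaling $\varepsilon$, a core-set of size $O(m\varepsilon^{-1}\log(2/\varepsilon))$.

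## 3 Clustering under $\ell_q$ norms

In this section, we construct portfolios for all $\ell_q$ norms. The proofs use only the triangle inequality, so the portfolio bounds also hold when $\mathbb R^d$ is replaced by any finite metric space containing $P$.

Hölder's inequality gives two facts about a nonzero vector $v\in\mathbb R^m$. The function $t\mapsto\ln\|v\|_{1/t}$ is convex on $[0,1]$, and its slopes lie in $[0,\ln m]$.

### 3.1 One center

**Theorem 3.1** *For $k=1$, the $\ell_q$ norms have an $\varepsilon$-portfolio of size $O(\varepsilon^{-1}\log(2/\varepsilon)\log\log n)$ and an $\varepsilon$-core-set of size $O(\varepsilon^{-2}\log^2(2/\varepsilon)\log\log n)$.*

*Proof:* Let $\mu_q(v)=n^{-1/q}\|v\|_q$ and $\omega(q)=\min_c\mu_q(v_c)$. Both are continuous and nondecreasing in $q$. Let $a$ be an optimal 1-median. For every $c$ and $q\ge1$,
$$|a-c|\le\mu_1(v_a)+\mu_1(v_c)\le2\mu_q(v_c).$$
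Hence $\mu_q(v_a)\le3\omega(q)$. Put $a$ in the portfolio, and call $q$ *hard* if $\mu_q(v_a)>(1+2\varepsilon)\omega(q)$.

Let $q$ be finite and hard, with optimal center $c$. Obtain $u$ from $v_a$ by setting to zero the entries larger than $4\omega(q)/\varepsilon$. On those entries $v_a\le(1+\varepsilon)v_c$, because $|a-c|\le2\omega(q)$. Therefore $v_a\le(1+\varepsilon)v_c+u$, and $\mu_q(u)>\varepsilon\omega(q)$. For $\max(1,q/2)\le q'\le q$, this gives
$$3\omega(q')\ge\mu_{q/2}(u)\ge\frac{\mu_q(u)^2}{\|u\|_\infty}\ge\frac{\varepsilon^3}{4}\,\omega(q).$$

So $\omega$ varies by a factor of at most $12/\varepsilon^3$ over the hard exponents in any interval $[2^i,2^{i+1}]$. On $[\log_2n,\infty]$ it varies by a factor of at most 2. The hard exponents therefore split into $O(\varepsilon^{-1}\log(2/\varepsilon)\log\log n)$ classes, on each of which $\omega$ varies by a factor of at most $1+\varepsilon$.

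For each class, add an optimal center $c^*$ for its supremum $q^*$. Every $q$ in the class has $\mu_q(v_{c^*})\le\omega(q^*)\le(1+\varepsilon)\omega(q)$. Lemma 2.2 gives the core-set. ∎

### 3.2 Several centers

**Theorem 3.2** *For every $k$, the $\ell_q$ norms have an $\varepsilon$-portfolio of size $O(k^3\varepsilon^{-1}\log^2(2/\varepsilon)\sqrt{\log n})$ and an $\varepsilon$-core-set of size $O(k^4\varepsilon^{-2}\log^3(2/\varepsilon)\sqrt{\log n})$.*

Write $\operatorname{cost}_t(C)=\|v_C\|_{1/t}$ for $t\in[0,1]$, and let $\operatorname{opt}_j(t)$ be the optimum with $j$ centers. We first find a few intervals on which every $\ln\operatorname{opt}_j$ is nearly affine. We then modify optimal solutions so that they deteriorate slowly on such an interval.

#### 3.2.1 Step 1: The optimum as a ratio

For a sequence of points of $P$, define
$$W(p_1,\dots,p_j)=\prod_{i=2}^j\operatorname{dist}(p_i,\{p_1,\dots,p_{i-1}\}).$$
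Let $Z_j(t)$ be the $\ell_{1/t}$ norm of $W$, viewed as a vector indexed by $P^j$. It is positive for $j\le k+1$. The product $W$ is a relative of Feige's tree volume [Fei00], and the next lemma is a metric analogue of the volume sampling bound of [DRVW06].

**Lemma 3.3** *For $1\le j\le k$, we have $\operatorname{opt}_j(t)\le Z_{j+1}(t)/Z_j(t)\le2^{j+2}\operatorname{opt}_j(t)$.*

*Proof:* Taking the norm over the last point first gives
$$Z_{j+1}(t)=\big\|\,(W(S)\operatorname{cost}_t(S))_{S\in P^j}\big\|_{1/t},\tag{1}$$
which proves the left inequality.

Swapping two adjacent points $x,y$ changes $W$ by a factor of at most 2. This is clear if they are the first two. Otherwise, let $a,b$ be their distances to the preceding points and let $e=|x-y|$. The swap replaces the factor $a\min(b,e)$ by $b\min(a,e)$. If $a\le e$, this is no decrease. If $a>e$, then $a\min(b,e)\le2be$, since $a\le b+e$.

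Let $C$ be optimal with $j$ centers. Among $j+1$ points, two share a nearest center. The farther of these two, say $p_i$, is within $2v_C(p_i)$ of the other. Moving $p_i$ to the end of the sequence shows that
$$W(p_1,\dots,p_{j+1})\le\sum_{i=1}^{j+1}2^{j+2-i}\,W(p_1,\dots,p_{i-1},p_{i+1},\dots,p_{j+1})\,v_C(p_i).$$
Taking norms proves the right inequality. ∎

#### 3.2.2 Step 2: Calm intervals

The function $\Phi=\sum_{j=1}^{k+1}\ln Z_j$ is convex, with slopes in $[0,A]$, where $A=(k+1)^2\ln n$.

**Definition 3.4** An interval $[t-h,t+h]\subseteq[0,1]$ is *calm* if $\Phi(t-h)+\Phi(t+h)-2\Phi(t)\le1$. Its *middle* is $(t-h/2,t+h/2)$.

On a calm interval $I$, each $\ln Z_j$ also has second difference at most 1, so by convexity it lies within 1 of its chord. By Lemma 3.3, there are affine functions $\lambda_1,\dots,\lambda_k$ with
$$|\ln\operatorname{opt}_j-\lambda_j|=O(k)\quad\text{on }I.\tag{2}$$

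**Lemma 3.5** *For $0<\beta<1/2$, the middles of $O(\sqrt A+\log(1/\beta))$ calm intervals cover $[\beta,1-\beta]$.*

*Proof:* Around each $t\in[\beta,1-\beta]$, take the largest calm interval. Choose a minimal finite subcover by their middles, so that no point lies in three middles. Consider the chosen intervals with half-length $h\in(2^{-i-1},2^{-i}]$. There are $O(2^i)$ of them, and each point lies in $O(1)$ of them.

In particular, $O(1)$ of them contain 0 or 1. Such intervals have $h\ge\beta$, so over all $i$ they number $O(\log(1/\beta))$.

Each remaining interval has second difference exactly 1, so the slope of $\Phi$ grows by at least $1/h\ge2^i$ inside it. There are thus $O(2^{-i}A)$ such intervals for each $i$. Finally, $\sum_i\min(2^i,2^{-i}A)=O(\sqrt A)$. ∎

**Lemma 3.6** *Let $I$ be calm and $j\le k$. Some set $S_j$ of at most $j$ points of $P$ has $\operatorname{cost}_s(S_j)\le e^{O(k)}\operatorname{opt}_j(s)$ for all $s\in I$.*

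*Proof:* Let $I=[a,b]$, with midpoint $t$. Let $B_a$ be the set of sequences $S\in P^j$ with $\operatorname{cost}_a(S)>20\cdot2^{j+2}\operatorname{opt}_j(a)$, and define $B_b$ likewise. By (1) and Lemma 3.3, $\|W1_{B_a}\|_{1/a}\le Z_j(a)/20$. Log-convexity and calmness give
$$\|W1_{B_a}\|_{1/t}\le\sqrt{Z_j(a)Z_j(b)/20}\le\sqrt{e/20}\;Z_j(t)<Z_j(t)/2.$$
The same holds for $B_b$, so some sequence $S_j$ belongs to neither set. The convex function $\ln\operatorname{cost}_s(S_j)-\lambda_j(s)$ is at most $O(k)$ at both ends of $I$, and hence throughout $I$. Now apply (2). ∎

#### 3.2.3 Step 3: Stabilizing an optimal solution

**Lemma 3.7** *Let $t$ lie in the middle of a calm interval $I$. There is a solution $C_t$ with $\operatorname{cost}_t(C_t)\le(1+2\varepsilon)\operatorname{opt}_k(t)$ and*
$$\operatorname{cost}_s(C_t)\le e^{O(M)}\operatorname{opt}_k(s)\quad\text{for all }s\in I,\qquad\text{where }M=k^2+k\ln(2/\varepsilon).$$

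*Proof:* Let $C$ be optimal at $t$, with cost $\omega$. For a point $a$, let $c_a$ be a nearest center of $C$, and let $\Delta_a=|a-c_a|$. Call a set $S$ *separated* if $|a-a'|>4\Delta_a/\varepsilon$ for all distinct $a,a'\in S$.

Suppose that $S_j$ is not separated, as witnessed by $a,a'$. Deleting $a$ increases the distance of a point $p$ served by $a$ by at most
$$4\Delta_a/\varepsilon\le(4/\varepsilon)(v_{S_j}(p)+v_C(p)).$$
Hence $\operatorname{opt}_{j-1}(t)\le(9/\varepsilon)\operatorname{cost}_t(S_j)\le e^{O(k)}\varepsilon^{-1}\operatorname{opt}_j(t)$.

Let $j\le k$ be the largest index for which $S=S_j$ is separated. It exists because $S_1$ is a single point. Then $\ln(\operatorname{opt}_j/\operatorname{opt}_k)$ is $O(M)$ at $t$. This function is nonnegative, and by (2) it is within $O(k)$ of an affine function. A nonnegative affine function on $I$ is at most four times its value at $t$. Therefore
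$$\operatorname{cost}_s(S)\le e^{O(M)}\operatorname{opt}_k(s)\quad\text{for all }s\in I.\tag{3}$$

By separation, the centers $c_a$ for $a\in S$ are distinct. Define
$$L_a=\{p\in P:|p-a|\le\Delta_a/2\},\qquad H_a=\{p\in P:\Delta_a/2<|p-a|\le2\Delta_a/\varepsilon\}.$$
For $p\in H_a$, separation gives $v_S(p)=|p-a|$. For $p\notin H_a$, the triangle inequality gives $|p-a|\le(1+\varepsilon)|p-c_a|$. Obtain $C_t$ from $C$ by moving $c_a$ to $a$ whenever $\|v_S1_{H_a}\|_{1/t}\le\varepsilon\omega/k$. Then $\operatorname{cost}_t(C_t)\le(1+2\varepsilon)\omega$.

Suppose that $c_a$ was not moved. Every point of $L_a$ is at distance at least $\Delta_a/2$ from $C$, so
$$|L_a|^t\,\frac{\Delta_a}2\le\omega<\frac k\varepsilon\,|H_a|^t\,\frac{2\Delta_a}\varepsilon .$$
Thus $(|L_a|/|H_a|)^t\le4k/\varepsilon^2$. Every $s\in I$ satisfies $s\le4t$, and so
$$\|\Delta_a1_{L_a}\|_{1/s}\le(4k/\varepsilon^2)^4\,\|\Delta_a1_{H_a}\|_{1/s}\le2(4k/\varepsilon^2)^4\operatorname{cost}_s(S).$$
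Routing each point through its nearest point of $S$ gives $v_{C_t}\le3v_S+\sum_a\Delta_a1_{L_a}$, where the sum is over the unmoved centers. The lemma now follows from (3). ∎

*Proof of Theorem 3.2:* Fix a calm interval $I$ of half-length $h$. For $t$ in its middle, the function
$$\psi_t(s)=\ln\operatorname{cost}_s(C_t)-\lambda_k(s)$$
is convex, and its absolute value on $I$ is $O(M)$. It is therefore $O(M/h)$-Lipschitz on the middle. If $s,t$ lie in the middle and $|s-t|\le\varepsilon h/M$, then
$$\psi_t(s)\le\psi_t(t)+O(\varepsilon)\le\psi_s(t)+O(\varepsilon)\le\psi_s(s)+O(\varepsilon).$$
The second inequality holds because $C_t$ is near-optimal at $t$. Since $C_s$ is near-optimal at $s$, the solution $C_t$ is $(1+O(\varepsilon))$-approximate at $s$. So $O(M/\varepsilon)$ solutions serve the whole middle.

Apply Lemma 3.5 with $\beta=\varepsilon/\ln n$. On $[0,\beta]$ and $[1-\beta,1]$, the optimal solutions for $t=0$ and $t=1$ are $e^\varepsilon$-approximate. In total we use $O\big((M/\varepsilon)(k\sqrt{\log n}+\log(1/\beta))\big)$ solutions. Rescale $\varepsilon$ and apply Lemma 2.2. ∎

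## 4 Clustering under symmetric norms

In this section, we find one set of candidate centers for all symmetric norms.

**Theorem 4.1** *There is a set $X\subset\mathbb R^d$ of at most $2^{(2k/\varepsilon)^{O(k)}}\log n$ points with the following property. For every solution $C$, some solution $C'\subseteq X$ satisfies*
$$\operatorname{top}_\ell(v_{C'})\le(1+\varepsilon)\operatorname{top}_\ell(v_C)\quad\text{for all }\ell.$$
*Consequently, the symmetric norms have an $\varepsilon$-core-set of size $O_{k,\varepsilon}(\log n)$ and an $\varepsilon$-portfolio of size $O_{k,\varepsilon}(\log^kn)$.*

We give each center a scale, and locate it roughly using $k+1$ anchors per scale. We refine these locations by a search tree whose size is independent of $n$ and $d$. We then replace the centers in order of increasing scale.

### 4.1 Step 1: Scales and anchors

Assign each point of $P$ to a nearest center of $C$, and discard centers with empty clusters. If the cluster of $c_i$ has $m_i$ points, define the *scale* of $c_i$ as
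$$\Delta_i=\operatorname{top}_{m_i}(v_C)/m_i.$$
This averages the largest distances in the *whole* solution, so it is at least the mean distance within the cluster. Since $\operatorname{top}_\ell$ is nondecreasing in $\ell$ and $\operatorname{top}_\ell/\ell$ is nonincreasing,
$$\min(\ell,m_i)\,\Delta_i\le\operatorname{top}_\ell(v_C)\quad\text{for all }\ell.\tag{4}$$

The anchors are chosen greedily, much as in the algorithm of [CKMN01] for outliers.

**Lemma 4.2** *For every $r>0$ there is a set $A_r$ of $k+1$ points such that, in every solution, every center of scale at most $r$ is within $10r$ of $A_r$.*

*Proof:* Choose the anchors one at a time. Each maximizes $|P\cap\operatorname{Ball}(a,2r)|$ among the points $a\in\mathbb R^d$ farther than $10r$ from the earlier anchors.

Suppose that $\Delta_i\le r$ and that $c_i$ is farther than $10r$ from all anchors. By Markov's inequality, $\operatorname{Ball}(c_i,2r)$ contains at least $m_i/2$ points. By the greedy choice, so does the ball of radius $2r$ around each anchor. The $k+1$ balls of radius $5r$ around the anchors are disjoint, so one contains no center. Hence at least $m_i/2$ points are farther than $3r$ from $C$, which contradicts $\Delta_i\le r$. ∎

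### 4.2 Step 2: Refining at one scale

Searches that move a tentative center toward a badly served point appear in [BHI02, ABB+23]. Here one tree must work for all targets. We achieve this by moving along principal directions of the badly served points.

For a nonempty finite set $Y$, let $N_Y(r)=|\{p\in P:\operatorname{dist}(p,Y)>r\}|$. In unions, a tuple stands for the set of its entries.

**Lemma 4.3** *Fix a finite, possibly empty, set $B\subset\mathbb R^d$, points $y_1,\dots,y_g$, a number $\delta>0$ and an integer $K\ge\max(g,2)$. There is a family of $2^{K^{O(1)}}$ tuples $x=(x_1,\dots,x_g)$ with the following property. If $c=(c_1,\dots,c_g)$ satisfies $|c_i-y_i|\le K\delta$ for all $i$, then some $x$ in the family has $|x_i-c_i|\le|y_i-c_i|$ for all $i$, and*
$$N_{B\cup x}((j+1)\delta)\le(1+1/K)\,N_{B\cup c}(j\delta)\quad\text{for }j=0,\dots,K.\tag{5}$$

*Proof:* We build a tree with root $y$. At a node $x$, let $E_j$ be the set of points of $P$ farther than $(j+1)\delta$ from $B\cup x$. For each $i$ and each nonempty $E_j$ with $0\le j\le K$, form the matrix
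$$\Sigma_{ij}=\frac1{|E_j|}\sum_{p\in E_j}u_pu_p^{T},\qquad u_p=\frac{p-x_i}{|p-x_i|},$$
and fix an orthonormal eigenbasis. For each basis vector $e$ with eigenvalue at least $1/(4K^4)$, create two children by moving $x_i$ to $x_i\pm\delta e/(2K)$. Each matrix has trace 1, so a node has $O(K^6)$ children. The family consists of the nodes of depth at most $4K^5$.

Suppose that (5) fails at $x$ for some $j$. Then at least a $1/(2K)$ fraction of $E_j$ is within $j\delta$ of $B\cup c$, and hence of $c$. So for some $i$, at least a $1/(2K^2)$ fraction is within $j\delta$ of $c_i$. With $z=c_i-x_i$, each such point satisfies
$$\langle u_p,z\rangle\ge|p-x_i|-|p-c_i|\ge\delta.$$
Thus $z^T\Sigma_{ij}z\ge\delta^2/(2K^2)$.

If $|z|\le K\delta$, the eigenvalues below $1/(4K^4)$ contribute at most $\delta^2/(4K^2)$ to this form. Since the trace is 1, one of the remaining basis vectors has $|\langle e,z\rangle|\ge\delta/(2K)$. One of its two children decreases $|z|^2$ by at least $\delta^2/(4K^2)$.

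At the root, $\sum_i|x_i-c_i|^2\le K^3\delta^2$. Following such children therefore reaches a node satisfying (5) within $4K^5$ steps, and no distance $|x_i-c_i|$ increases on the way. ∎

### 4.3 Step 3: Combining the scales

*Proof of Theorem 4.1:* Let $\rho>0$ be the optimal $k$-center radius, and set
$$\eta=\frac{\varepsilon}{10k^2},\qquad\Gamma=\frac{80}{\eta^2},\qquad K=\lceil\Gamma^{k+2}\rceil.$$

**The candidates.** Put an optimal $k$-center solution in $X$. Next, consider all powers of two $r^-\le r^+$ in $[\rho/n,2n\rho]$ with $r^+\le\Gamma^kr^-$. For each such pair, apply Lemma 4.3 with $\delta=\eta^2r^-/4$, with every $B\subseteq A_{r^-/\Gamma}$, and with every tuple $y$ of at most $k$ points of $A_{r^+}$. Add all points of all resulting tuples to $X$. Then $X$ has the stated size.

**Grouping the centers.** Fix $C$. If $\|v_C\|_\infty\ge n\rho$, the optimal $k$-center solution can be taken as $C'$. Otherwise all scales lie in $[\rho/n,n\rho]$. Round each $\Delta_i$ up to a power of two $r_i$. Sort the centers by $r_i$, and start a new group whenever consecutive values differ by a factor larger than $\Gamma$.

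We replace the groups in increasing order, moving each center by at most ten times the largest $r_i$ of its group. At any stage, let $F$ be the set of replacements made so far, and let $U$ be the union of the original clusters of the replaced centers. Define
$$w(p)=\begin{cases}\operatorname{dist}(p,F)&p\in U,\\ v_C(p)&p\notin U.\end{cases}$$
Initially $w=v_C$. At the end $w=v_{C'}$, where $C'=F$.

**Replacing one group.** Let $c$ be the next group, with extreme values $r^-$ and $r^+$. Let $Q$ be the union of its clusters, and let $Q'=P\setminus(U\cup Q)$.

Each point of $F$ is within $10r^-/\Gamma$ of the center it replaced. By Lemma 4.2, it is within $20r^-/\Gamma=\delta$ of an anchor in $A_{r^-/\Gamma}$. Let $B$ consist of one such anchor for each point of $F$. Exchanging $F$ and $B$ changes any distance to a set of centers by at most $\delta$.

For each $c_i$ in the group, choose $y_i\in A_{r^+}$ within distance $10r^+\le K\delta$. Replace $c$ by the tuple $x$ from Lemma 4.3, and let $w'$ be the new vector.

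Write $n_w(r)=|\{p:w(p)>r\}|$, and put $a=\eta r^-$ and $b=10r^+/\eta$. We claim that for all $r\ge0$,
$$n_{w'}((1+\eta)r)\le(1+\eta)\big(n_w(r)+|Q|\,1_{r<a}+|Q'|\,1_{r<b}\big).\tag{6}$$

- If $r<a$, this holds because $w'\le w$ outside $Q$.
- If $r\ge b$, it holds because $w'\le w+10r^+\le w+\eta r$.
- If $a\le r<b$, then $\eta r\ge4\delta$. Choose the integer $j$ with $r+\delta\le j\delta<r+2\delta$. It is at most $K$, since $b/\delta\le40\Gamma^k/\eta^3$. A point of $U\cup Q$ with $w'(p)>(1+\eta)r$ is farther than $(j+1)\delta$ from $B\cup x$. A point farther than $j\delta$ from $B\cup c$ is farther than $r$ from $F\cup c$, so it either lies in $Q'$ or lies in $U\cup Q$ and has $w(p)>r$. Now (6) follows from (5), as $w'=w$ on $Q'$.

We integrate (6), using the identity $\operatorname{top}_\ell(w)=\int_0^\infty\min(\ell,n_w(r))\,dr$. This gives
$$\operatorname{top}_\ell(w')\le(1+\eta)^2\big(\operatorname{top}_\ell(w)+a\min(\ell,|Q|)+b\min(\ell,|Q'|)\big).$$
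Centers of the current group have $a\le\eta r_i$, and centers of later groups have $b\le\eta r_i$. By (4), the last two terms add up to at most
$$\sum_i\eta r_i\min(\ell,m_i)\le2k\eta\operatorname{top}_\ell(v_C).$$
There are at most $k$ groups, so the total loss is a factor of at most $(1+\eta)^{2k}(1+2k^2\eta)\le1+\varepsilon$.

By Fan's theorem, the solutions contained in $X$ form an $\varepsilon$-portfolio. Lemma 2.2 gives the core-set. ∎

## 5 Lower bounds

In this section, we show that all the bounds in the table are tight. Groups of points at separated scales are also used in the lower bounds of [BJKW19, GMS23]. We place the groups in orthogonal directions, so that they force the dimension of a flat to be large.

**Lemma 5.1** *Let $e_1,\dots,e_m$ be orthonormal and let $\gamma>0$. If a flat $F$ contains nonzero points $x_j$ with $\langle x_j,e_j\rangle\ge\gamma|x_j|$ for all $j$, then $\dim F\ge\gamma^2m-1$. In particular, if $F$ meets every ball $D_j=\operatorname{Ball}(R_je_j,0.8R_j)$, where $R_j>0$, then $\dim F\ge0.36m-1$.*

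*Proof:* Let $\Pi$ be the orthogonal projection on the linear span of $F$. Then $|\Pi e_j|\ge\gamma$, while $\sum_j|\Pi e_j|^2\le\operatorname{tr}\Pi\le\dim F+1$. Points of $D_j$ satisfy the hypothesis with $\gamma=0.6$. ∎

**Theorem 5.2** *Fix $k$ and let $\varepsilon\le1/10$. In each of the following cases, and for every large $n$, there is an $n$-point set for which every serving flat has the stated dimension.*

1. *For the $\ell_q$ norms and $k=1$: $\Omega(\log\log n)$.*
2. *For the $\ell_q$ norms and $k\ge2$: $\Omega(\sqrt{\log n})$. This holds even for an arbitrary constant approximation factor.*
3. *For the symmetric norms: $\Omega(\log n)$. Moreover, every $\varepsilon$-portfolio has size $\Omega_k(\log^kn)$.*

A core-set of size $s$ spans a serving flat of dimension less than $s$, and a portfolio of size $s$ spans one of dimension less than $ks$. So the theorem gives all six lower bounds in the table.

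*Proof:* In each case, group $j$ consists of copies of $R_je_j$, for $j=1,\dots,m$. The remaining points are at the origin. We show that for each $j$, some norm forces a center into $D_j$. Lemma 5.1 then applies.

**Case 1.** Let $R_j=q_j=100^j$, and let $m$ be largest with $2^{q_m}\le n$. Group $j$ has $\lceil n2^{-q_j}\rceil$ points. Take $q=q_j$ and $c=R_je_j/3$. The origin and the earlier groups are within $0.344R_j$ of $c$. With $\mu_q$ as in Theorem 3.1,
$$\Big(\frac{\mu_q(v_c)}{R_j}\Big)^q\le0.344^q+2\cdot3^{-q}+2\sum_{h\ge1}\big(2\cdot100^h\,2^{-100^h}\big)^q\le4\cdot0.344^q.$$
Since $q\ge100$, we get $\mu_q(v_c)<0.35R_j$. A center outside $D_j$ has $\mu_q>0.4R_j$ from group $j$ alone, so it is not $1.1$-approximate.

**Case 2.** For approximation factor $\alpha\ge1$, let $b=\lceil3\alpha\rceil+1$. Group $j$ has $b^{2mj}$ points, and $R_j=b^{-j^2}$. We can take $m=\Omega(\sqrt{\log n/\log b})$.

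At $t=j/m$, serving group $i$ from the origin costs $b^{2ij-i^2}=b^{j^2-(i-j)^2}$. Hence the solution $\{0,R_je_j\}$ costs at most $2b^{j^2}/(b-1)$. A solution with no center in $D_j$ costs at least $0.8\,b^{j^2}$, which is more than $\alpha$ times as much.

**Case 3.** Group $j$ has $m_j=100^{2j}$ points, and $R_j=100^{-j}$. We can take $m=\Omega(\log n)$. For a $k$-element set $J\subseteq\{1,\dots,m\}$, consider the symmetric norm
$$\|v\|_J=\max_{j\in J}100^{-j}\operatorname{top}_{m_j}(v),$$
with $\operatorname{top}$ applied to the absolute values. Let $h=\max J$. Place one center at $R_he_h/2$, and one at $R_je_j$ for each other $j\in J$.

Fix $j\in J$. The groups before $j$ have total distance at most $2\sum_{i<j}100^i\le0.03\cdot100^j$. Every other point is within $0.51R_j$ of a center. So this solution has cost at most $0.54$.

A solution that misses some $D_j$ with $j\in J$ has cost at least $0.8$. This gives the dimension bound. The balls $D_j$ are disjoint, so no solution is $1.1$-approximate for two different sets $J$. A portfolio therefore has at least $\binom mk$ members. ∎

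The bounds of Section 3 are polynomial in $1/\varepsilon$. For symmetric norms this is impossible.

**Theorem 5.3** *For $k=1$ and all sufficiently small $\varepsilon$, there is a set of $2^{O(1/\varepsilon)}$ points for which every flat serving the symmetric norms has dimension $2^{\Omega(1/\varepsilon)}$.*

*Proof:* Let $r$ be the largest even integer at most $10^{-7}/\varepsilon$. By the Gilbert–Varshamov argument, there are $N=2^{\Omega(r)}$ subsets $J\subset\{1,\dots,r\}$ of size $r/2$, with pairwise intersections at most $3r/8$. Take orthonormal vectors $e_1,\dots,e_r$ and $z_J$, one for each subset. Write $e_J=\sum_{j\in J}e_j$ and $\mathbf 1=\sum_je_j$, and let $L=\lceil N/\varepsilon\rceil$. The point set consists of

- one copy of each $s_J=3(z_J-e_J/\sqrt r)$;
- $5^jL$ copies of $p_j=(2-j/r)e_j$, for $j=1,\dots,r$;
- $16r5^rL$ copies of the origin.

Fix $J$, and let
$$c=\frac{\mathbf 1+e_J}{8r}+\frac{z_J}{64\sqrt r}.$$
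Then $|c|\le0.2/\sqrt r$, and every input point is within distance 4 of $c$.

In order of nonincreasing distance from $c$, the points are $s_J$, the other $s_{J'}$, the points $p_1,\dots,p_r$, and the origin. Indeed, all $s_{J'}$ have length $\sqrt{13.5}$, and $\langle s_{J'},c\rangle\ge-21/(64\sqrt r)=\langle s_J,c\rangle$. Also, $1\le|p_j|\le2$ and $|p_j|^2-|p_{j+1}|^2\ge2/r$, while $0\le2\langle p_j,c\rangle\le1/r$.

We write $c$ as a weighted centroid. Give $s_J$ weight $1/(192\sqrt r)$. Give the copies of $p_j$ total weight $W_j$, where $W_j|p_j|$ equals $17/(64r)$ for $j\in J$ and $1/(8r)$ otherwise. Give the origin the remaining weight, so that the total is 1. Copies share their weight equally. The weighted sum $g(x)$ of squared distances to $x$ then satisfies $g(x)=g(c)+|x-c|^2$, and $g(c)\le16$.

Now also give weight $1/L$ to each other $s_{J'}$, without changing $g$. Since $1/(16r)\le W_j\le5/(16r)$, the weights of the individual points form a nonincreasing sequence $w_1,\dots,w_n$ in the order above. Define a symmetric norm by
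$$\|v\|^2=\max_\pi\sum_iw_i\,v_{\pi(i)}^2,$$
where $\pi$ ranges over permutations. Then $\|v_x\|^2\ge g(x)$ for every $x$. By the rearrangement inequality, $\|v_c\|^2\le g(c)+16\varepsilon$.

A $(1+\varepsilon)$-approximate center $x$ therefore satisfies
$$|x-c|^2\le(1+\varepsilon)^2(g(c)+16\varepsilon)-g(c)\le112\varepsilon\le\frac1{128^2r}.$$
It follows that $\langle x,z_J\rangle\ge1/(128\sqrt r)\ge|x|/32$. By Lemma 5.1, a serving flat has dimension at least $N/1024-1$. ∎

## 6 Conclusions

A core-set that serves all objectives remains independent of the dimension but must grow with $n$, and we have determined the rate of growth. The dependence on the other parameters is not settled. For symmetric norms and $k=1$, the coefficient of $\log n$ lies between $2^{\Omega(1/\varepsilon)}$ and $2^{(1/\varepsilon)^{O(1)}}$. For general $k$, our coefficient is doubly exponential in $k$. Our theorems concern size only, and we leave open whether these core-sets can be computed in near-linear time.
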